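# A Short Proof of the Map-Reduce Array Theorem for Multi-access Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Map-Reduce Arrays (MRAs) were introduced by Sasi, Günlü and Rajan to describe coded shuffling in Multi-access Distributed Computing (MADC). Their main theorem turns every MRA into a shuffling scheme with an explicit communication load. Its proof splits each missing symbol into packets labelled by their senders and follows these packets to the receivers. In this paper, we prove the theorem from a single cancellation. The $g$ reducer nodes that share an integer of the array publish the plain XOR of their missing symbols, although none of them need know it, at the cost of one extra block. The XORs account for the first term of the load formula and the extra blocks for the second. As in the original proof, the formula is attained exactly when each $g-1$ divides the symbol length. For other lengths, our scheme loses less than one bit per integer of the array, and this rounding cannot be avoided in general.

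**Index Terms.** Coded shuffling, Map-Reduce Array, Multi-access Distributed Computing.

## I. Introduction

In the Map-Reduce framework [1], servers turn input files into intermediate values (IVs), exchange the IVs, and combine them into outputs. The exchange can be shortened by coding. In [2], the authors showed that mapping every file $r$ times lets coding reduce this traffic by a factor of $r$. Their code comes from coded caching. In [3], a central server satisfies several users with one XOR. In [4], there is no server, and that XOR is replaced by several smaller XORs, each of which some user can form. Placement Delivery Arrays (PDAs) [5] record which symbols can be combined, and they were carried over to networks without a server in [6], [7], [8].

In [9], the authors proposed the MADC model, in which mapping and reducing take place at different nodes and a reducer node reads from several mapper nodes. In [10], Sasi, Günlü and Rajan described such models by MRAs. Their main result, [10, Theorem 1], gives a communication load achievable from any MRA, and all their other achievability results are deduced from it. The proof adapts the packet exchange of [2], [4]. This is the simplest earlier argument known to us, and it remains in use in recent work on MADC [11].

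We take a different route and let the reducer nodes reproduce the server's XOR itself. Suppose that $g\ge2$ nodes want symbols $U_0,\dots,U_{g-1}$, and that each node knows all the symbols but its own. Let $Y$ be their XOR, and cut every word into $g-1$ equal blocks, indicated by superscripts. The nodes send, respectively,

$$Z,\quad Y^1\oplus Z,\quad\dots,\quad Y^{g-1}\oplus Z,\qquad\text{where } Z=U_1^1\oplus\cdots\oplus U_{g-1}^{g-1}.$$

The one block that node $j\ge 1$ lacks occurs twice in its message and cancels.

This paper contributes the following.

- We give a self-contained proof of [10, Theorem 1] in a few lines. It has no sender labels and no packet-by-packet decoding, and it needs only the divisibility that the original proof also uses.
- We extend the theorem to all symbol lengths, with a rounding loss of less than one bit per integer. We exhibit models for which no fixed-length, zero-error scheme does better.
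- We recover the loads obtained in [10] for specific topologies, under the divisibility conditions needed there, describing each array by a single rule.

The load formula is due to [10], with its PDA antecedents in [7], [8], and decoding from $Y$ is due to [3], [5]. The situation in which each party sees every input but its own is the number-on-the-forehead model [12]. One answer consisting of interference, together with other answers carrying a desired block plus the same interference, is a familiar pattern in private information retrieval [13], [14]. What we add is the choice of the diagonal sum $Z$ as this interference. We are not aware of an earlier use of it in coded shuffling. The lower bound in [10, Theorem 6] is a separate result and is not treated here.

*Organization of this paper:* Section II recalls the model, MRAs and the earlier scheme. Section III states the theorem and its extension, and compares the two proofs. Section IV treats specific topologies, and Section V concludes. The whole proof of the main theorem is Appendix A.

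*Notation:* We write $[n]=\{1,\dots,n\}$ and $[0,n)=\{0,\dots,n-1\}$. Binary words are added bit by bit with $\oplus$, and $a\mid b$ means that $b$ is a multiple of $a$.

## II. Problem Definition

An MADC model [9], [10] has $\Lambda$ mapper nodes, $K$ reducer nodes, $N$ files $w_0,\dots,w_{N-1}$ and $Q$ output functions. Function $q$ is evaluated from the $t$-bit IVs $v_{q,0},\dots,v_{q,N-1}$, where $v_{q,n}$ is computed from $w_n$. The functions are partitioned into sets $\mathcal W_k$ of size $\eta_2=Q/K$, one for each reducer node $k\in[0,K)$. There are three phases.

1. **Map Phase:** The files are partitioned into batches $B_0,\dots,B_{F-1}$ of $\eta_1=N/F$ files each. Mapper node $\lambda$ stores a set $M_\lambda$ of batches and computes all their IVs.
2. **Shuffle Phase:** A reducer node has *access* to the batches stored at the mapper nodes it is connected to, and it knows all IVs of those batches. From these IVs alone, reducer node $k$ forms a word $\mathbf X_k$ of a fixed length $l_k$. All other reducer nodes receive this word without error.
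3. **Reduce Phase:** Reducer node $k$ must recover $v_{q,n}$ for all $q\in\mathcal W_k$ and $n\in[0,N)$, whatever values the IVs take.

**Definition 1 (Computation and Communication Loads [9]).** These are, respectively,

$$r=\frac1F\sum_{\lambda}|M_\lambda|,\qquad L=\frac{1}{QNt}\sum_k l_k .$$

We group the IVs into *symbols*

$$U_{f,k}=(v_{q,n}: q\in\mathcal W_k,\ w_n\in B_f)$$

of $m=\eta_1\eta_2t$ bits each, so that $QNt=KFm$. Reducer node $k$ needs $U_{f,k}$ for every $f$. A node with access to $B_f$ knows $U_{f,k}$ for every $k$.

### A. Map-Reduce Array [10]

**Definition 2 (Map-Reduce Array [10]).** Let $K,F,S$ be positive integers. A $(K,F,S)$ MRA is an $F\times K$ array $P=[p_{f,k}]$ with entries in $\{*\}\cup[0,S)$ such that:

- *C1:* every integer in $[0,S)$ appears at least twice;
- *C2:* if two different positions $(f,k)$ and $(f',k')$ hold the same integer, then $f\ne f'$, $k\ne k'$ and $p_{f,k'}=p_{f',k}=*$.

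We write $S_g$ for the number of integers that appear exactly $g$ times. By C1 and C2, $S_g=0$ unless $2\le g\le K$.

### B. SGR Scheme [10]

We call the scheme of [10, Appendix A] the SGR scheme. For an integer that appears $g$ times, each of the $g$ corresponding symbols is split into $g-1$ equal packets. The packets of a symbol are labelled by the other $g-1$ columns containing that integer, so each symbol has its own set of labels. A node sends the XOR of the packets bearing its label. One checks from C2 that the sender holds these packets. One then checks from C2, for each sender and receiver, that the receiver can isolate its packet. Finally, the packets are reassembled. We use this description only for comparison.

## III. Coding Scheme from MRAs

In this section, we state the main theorem and then extend it to all symbol lengths. Theorem 1 is proved in Appendix A.

**Theorem 1 ([10, Theorem 1]).** *Let $P$ be a $(K,F,S)$ MRA. Take any MADC model with $K$ reducer nodes and $F$ batches, and with any $\Lambda$ and $r$, in which reducer node $k$ has access to $B_f$ whenever $p_{f,k}=*$. Assume that $(g-1)\mid m$ whenever $S_g>0$. Then the communication load*

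$$L_P=\frac{S}{KF}+\sum_{g=2}^{K}\frac{S_g}{KF(g-1)}\tag{1}$$

*is achievable.*

**Remark 1.** The divisibility is not written in the statement in [10]. It is used in the proof there, when a symbol is split into $g-1$ equal packets. Theorem 2 below shows that exact equality in (1) can fail without it, and that (1) is always approached as $m\to\infty$.

**Example 1.** Take the $(5,4,4)$ MRA of [10, Example 10],

$$P=\begin{pmatrix}*&*&*&0&*\\ *&0&1&*&3\\ 0&*&2&*&*\\ 1&2&*&3&*\end{pmatrix},$$

with $B_f=\{w_f\}$, $\mathcal W_k=\{k\}$ and $t$ even. The integer $0$ marks the symbols $a=v_{0,2}$, $b=v_{1,1}$ and $c=v_{3,0}$, wanted by nodes $0$, $1$ and $3$. With superscripts denoting halves, these nodes send

$$b^1\oplus c^2,\qquad a^1\oplus c^1\oplus c^2,\qquad a^2\oplus b^2\oplus b^1 .$$

Adding the first message to the other two gives the two halves of $a\oplus b\oplus c$. Each of the remaining three integers appears twice, and its two nodes simply swap two IVs. The load is $(3t/2+6t)/(20t)=3/8$.

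The next theorem, proved in Appendix B, drops the divisibility.

**Theorem 2.** *In the setting of Theorem 1, but with any $m\ge1$, it suffices to transmit*

$$Sm+\sum_{g=2}^{K}S_g\left\lceil\frac{m}{g-1}\right\rceil\tag{2}$$

*bits, which gives a load less than $L_P+S/(KFm)$. If $P$ is the $g\times g$ array with $0$ on the diagonal and $*$ elsewhere, and each node has access only to its starred batches, then no scheme in the model of Section II uses fewer bits than (2).*

Table I compares the two proofs of Theorem 1. The earlier proof is itself elementary, and the load is the same. The saving is that packets no longer have to be traced from senders to receivers. Every listener recovers the same word $Y$ without side information, and decoding is then that of a single XOR.

**Table I.** The two proofs, for an integer that appears $g$ times.

| | SGR scheme | This paper |
|---|---|---|
| Splitting | separate sender labels for each symbol | the same cut for every word |
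| Decoding argument | one packet for each sender and receiver | one public word $Y$ |
| Use of C2 | in encoding and again in decoding | once |
| Formula (1) | by rearranging a sum | term by term, from $Y$ and $Z$ |
| Blocks added in one message | $g-1$ | at most $2g-3$ |

**Remark 2.** For $g=2$ the two codes coincide. For $g\ge3$ ours is not a relabelling of the SGR code: there every packet enters one message, whereas here $U_1^1$ enters $g-1$ messages. The codes are nevertheless linearly related. With $U_i^0=0$, our $j$-th message equals $\bigoplus_{i\ne j}(U_i^j\oplus U_i^i)$ for every $j\in[0,g)$. It is therefore the SGR message formed after an invertible linear change of each symbol, a change that makes $Y$ readable from the messages alone.

## IV. Topologies from MRAs

In this section, we recover the loads in [10, Theorems 2–5]. Following [10], the graph linking batches, mapper nodes and reducer nodes is called a Map-Reduce Graph (MRG).

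**Definition 3 (Nearest Neighbor Connect-MRG [10]).** In an NNC-MRG, $K=F=\Lambda$. Mapper node $\lambda$ stores $B_{r\lambda},\dots,B_{r\lambda+r-1}$, and reducer node $k$ is connected to mapper nodes $k,\dots,k+\alpha-1$. All indices are taken modulo $\Lambda$.

**Definition 4 (Generalized Combinatorial-MRG [10]).** Let $r\in[\Lambda-1]$. A GC-MRG has one batch for every set of $r$ mapper nodes, stored at exactly those nodes. For each $\alpha\in[\Lambda-r]$ and each set of $\alpha$ mapper nodes, there are $K_\alpha\ge0$ reducer nodes connected to exactly that set. Thus $K=\sum_\alpha K_\alpha\binom{\Lambda}{\alpha}$, which we assume to be positive.

Corollary 1 is proved in Appendix C.

**Corollary 1.** *The following loads are achievable, provided that $(g-1)\mid m$ for each multiplicity $g$ involved.*

1. *For every $(K,F,S)$ MRA $P$, some model with $F$ mapper nodes and $r=1$ achieves $L_P$.*
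2. *An NNC-MRG with $r\mid\Lambda$, $1\le\alpha<\Lambda/r$ and $(\Lambda-(\alpha-1)r)\mid\Lambda$ achieves*
$$\frac{(\Lambda-\alpha r)(\Lambda-(\alpha-1)r)}{\Lambda(\Lambda+(\alpha-1)r)},\qquad\text{with } g=\frac{2\Lambda}{\Lambda-(\alpha-1)r}.$$
3. *A GC-MRG achieves*
$$\frac1K\sum_{\alpha\in[\Lambda-r]}\frac{K_\alpha\binom{\Lambda-r}{\alpha}}{\binom{r+\alpha}{r}-1},\qquad\text{with } g=\binom{r+\alpha}{r}\text{ for each }K_\alpha>0.$$

**Remark 3.** The conditions in part 2 are those under which the PDAs of [15, Algorithm 2], used in [10], are constructed. Our array is modelled on that construction. The array for part 3 is the one in [10]. When a single $K_\alpha$ equals $1$ and the others vanish, part 3 gives the load of [9].

## V. Conclusion

We have proved the MRA theorem of [10] by letting the reducer nodes publish the XOR that a central server would send. One diagonal block per integer makes this possible, and these blocks form exactly the second term of the load formula. The same argument covers all symbol lengths, up to a rounding that is in general necessary. It would be interesting to know for which arrays several integers can share one such block, since this would lower the load.

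## Appendix A: Proof of Theorem 1

Node $k$ already knows $U_{f,k}$ when $p_{f,k}=*$, so only the integer positions need to be served. Fix an integer, let $(f_i,k_i)$, $i\in[0,g)$, be its positions, and put $U_i=U_{f_i,k_i}$. By C1, $g\ge2$. By C2, node $k_j$ knows every $U_i$ with $i\ne j$. It can therefore obtain $U_j$ from

$$Y=U_0\oplus\cdots\oplus U_{g-1}.$$

*Shuffle Phase.* Write $W^1,\dots,W^{g-1}$ for the $g-1$ consecutive equal blocks of an $m$-bit word $W$, and let

$$Z=U_1^1\oplus U_2^2\oplus\cdots\oplus U_{g-1}^{g-1}.$$

Node $k_0$ sends $Z$, which does not involve $U_0$. For $j\in[g-1]$, node $k_j$ sends $Y^j\oplus Z$. This does not involve $U_j$, because $U_j$ contributes the same block $U_j^j$ to both terms. So each node forms its message from symbols it knows.

*Reduce Phase.* Adding $Z$ to the other messages reveals $Y$. The cost is $m$ bits for the words $Y^j\oplus Z$ and $m/(g-1)$ bits for $Z$. Summing over the $S$ integers and dividing by $QNt=KFm$ gives (1). $\blacksquare$

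## Appendix B: Proof of Theorem 2

For an integer that appears $g$ times, put $b=\lceil m/(g-1)\rceil$. Pad each $U_i$ with zeros to length $(g-1)b$ and proceed as in Appendix A. The padded positions of $Y$ are known to be zero, so the corresponding bits of the words $Y^j\oplus Z$ need not be sent. The cost is $m+b$ bits, which gives (2). The bound on the load follows from $b<m/(g-1)+1$.

Now take the diagonal array and any scheme with $\ell=\sum_k l_k$ bits in total. Choose a node $k$ and fix all IVs outside $U_{k,k}$. Since node $k$ has no access to $B_k$, everything it knows before the shuffle is fixed. The $2^m$ values of $U_{k,k}$ must therefore give distinct tuples $(\mathbf X_j)_{j\ne k}$, so $\ell-l_k\ge m$. Summing over the $g$ nodes gives $(g-1)\ell\ge gm$. As $\ell$ is an integer, $\ell\ge m+\lceil m/(g-1)\rceil$. $\blacksquare$

## Appendix C: Proof of Corollary 1

For part 1, store $B_f$ at mapper node $f$ only, connect reducer node $k$ to it when $p_{f,k}=*$, and apply Theorem 1.

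For parts 2 and 3, we put a star wherever a node has access to a batch and give the other positions labels, which may then be numbered $0,\dots,S-1$. To verify C2, it is enough to find stars at the two crossing positions, since this forces distinct rows and columns. By (1), each position whose label appears $g$ times contributes $1/(KF(g-1))$ to the load.

### A. NNC-MRG

Put $c=\Lambda/r$ and $h=c-\alpha+1$, so that $h\ge2$ and $h\mid c$. Write $f=rx+a$ and $k=cb+y$, with $x,y\in[0,c)$ and $a,b\in[0,r)$. Node $k$ lacks $B_f$ exactly when

$$(y-x)\bmod c\ \in\ [h-1].\tag{3}$$

Give such a position the label $(a,\,b,\,\{x\bmod h,\ y\bmod h\})$.

Since $h\mid c$, condition (3) implies $x\not\equiv y\pmod h$. Conversely, given $x$, each residue modulo $h$ other than that of $x$ is taken by exactly one $y$ satisfying (3). The same holds with $x$ and $y$ exchanged. Each label thus appears $g=2c/h\ge2$ times, once for each $x$ whose residue lies in its pair.

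Let $(x,y)\ne(x',y')$ carry the same label, and hence the same $a$ and $b$. If $y'\equiv x\pmod h$, then $(x,y')$ fails (3). Otherwise $y'\equiv y$ and $x'\equiv x\pmod h$. If $(x,y')$ then satisfied (3), the uniqueness above would give $y'=y$ and $x'=x$, a contradiction. So $(x,y')$ is a star, and by symmetry so is $(x',y)$.

A fraction $(h-1)/c$ of the positions is labelled. The load is therefore

$$\frac{h-1}{c}\cdot\frac{1}{2c/h-1}=\frac{(h-1)h}{c(2c-h)},$$

which is the stated value.

### B. GC-MRG

Index the rows by the $r$-sets $T$ of mapper nodes. Index the columns by pairs $(A,i)$, where $A$ is a set of $\alpha\in[\Lambda-r]$ mapper nodes and $i\in[K_\alpha]$. A position is a star exactly when $T\cap A\ne\emptyset$. Give every other position the label $(T\cup A,\,i)$.

A label $(D,i)$ with $|D|=r+\alpha$ appears in row $T$ and column $(D\setminus T,i)$ for each $r$-subset $T$ of $D$, that is, $\binom{r+\alpha}{r}\ge2$ times. If $T\ne T'$ are two such subsets, then $T$ meets $D\setminus T'$, which proves C2. For each $\alpha$, every row has $K_\alpha\binom{\Lambda-r}{\alpha}$ labelled positions with $|A|=\alpha$. Adding their contributions over the $F$ rows gives the stated load. $\blacksquare$
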